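# How Many Random Bits Does Bi-Objective Online Submodular Allocation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In bi-objective online submodular welfare maximization, items arrive in adversarial order and must be assigned to $n$ agents, each of whom has two monotone submodular valuations. Esfandiari, Korula and Mirrokni obtained the expected competitive ratios $\big(\frac{p}{1+p},\frac{1-p}{2-p}\big)$, for every $0<p<1$, by tossing a new coin for each item. Some randomness is unavoidable, since a deterministic algorithm cannot guarantee a positive ratio for both objectives.

We determine how far the randomness can be reduced. For every fixed $0<p<1$, the worst-case number of fair random bits needed to come within $\varepsilon\ge0$ of these ratios is $\Theta(\log\min\{n,1/\varepsilon\})$, up to an additive constant that depends on $p$. The upper bound comes from efficient algorithms whose seed length does not depend on the number of items. The lower bound holds for weighted coverage valuations and for algorithms with unlimited computing power. In particular, no constant number of random bits achieves $(1/3,1/3)$ for all $n$.

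## 1 Introduction

An online allocation algorithm must commit each item to an agent before it sees the next one. When the agents have monotone submodular valuations, this is online submodular welfare maximization (SWM), which includes the standard models of ad allocation. With one objective, the deterministic greedy rule is $1/2$-competitive [10], and no efficient algorithm achieves a larger constant unless NP = RP [11].

Advertising systems usually track several metrics at once. Esfandiari, Korula and Mirrokni [9] therefore gave each agent two valuations, and asked for an allocation that is competitive with the optimum of each. Their algorithm tosses a coin of bias $p$ for every item, and the coin selects the objective for which the item is placed greedily. The resulting ratios are $\big(\frac p{1+p},\frac{1-p}{2-p}\big)$. We call this set of pairs *the curve*.

Randomness is now essential, because one item wanted by two different agents defeats every deterministic algorithm. A single fair coin that selects one objective for the whole input gives $(1/4,1/4)$, while one coin per item gives $(1/3,1/3)$. Could a few bits, used more carefully, already give $(1/3,1/3)$? If not, must the number of bits grow with the length of the input?

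**Our contributions.** The answer to both questions is no. For each fixed $p\in(0,1)$, we show that $\Theta(\log\min\{n,1/\varepsilon\})$ fair bits are necessary and sufficient to come within $\varepsilon$ of the curve, up to an additive constant depending on $p$ (Theorem 4.4).

- With a seed drawn uniformly from $m$ values, a simple algorithm loses at most $1/m$ in each ratio (Theorem 2.3). With $m=O_p(n^2)$, a second algorithm loses nothing (Theorem 2.4). Both work for any number of objectives.
- For two objectives and $1/m\le p\le1-1/m$, every algorithm with such a seed loses more than $m^{-C}$ in some ratio once $n\ge m^C$, where $C$ is an absolute constant (Theorem 4.3). No complexity assumption is needed.

The lower bound is our main result. It rests on a structural fact (Theorem 3.2): on small coverage instances, every algorithm that is close to the curve must also compete with the *union* of its own allocation and any other allocation.

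**Related Work.** Random splitting between two objectives appears earlier in work of Korula, Mirrokni and Zadimoghaddam [12]. The hardness result for SWM in [9] builds on [11], assumes NP ≠ RP, and does not distinguish algorithms by their use of randomness. We know of no earlier nontrivial bounds on the number of bits for this problem.

The closest results concern one objective. In online bipartite matching on $n$ vertices, $(1\pm o(1))\log\log n$ bits are necessary [13] and sufficient [4] to beat $1/2$. Cosson and Massoulié [7] study the analogous question for metrical task systems. As in those works, we regard an algorithm with few seeds as a team of deterministic runs, all of which the adversary can simulate.

We also borrow several tools. Our algorithms use picking sequences from fair division [6], the idea of randomizing among agents behind the $n/(2n-1)$ ratio of Dobzinski and Schapira [8], and extreme-point derandomization in the style of Buchbinder and Feldman [3]. In the lower bound, Lemma 4.1 adapts the Steiner point argument from convex body chasing [2, 5]. Lemma 4.2 varies the relative stakes of two parties, as in the lower bound for online envy of Benadè et al. [1]. The random removals in Section 3 are inspired by the agents that drop out in [11].

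## 2 Bi-Objective Online SWM with Few Random Bits

### 2.1 Model and Overview

There are $n\ge2$ agents, known in advance. Agent $a$ has monotone submodular functions $f_a,g_a$ on the set of items $I$, both zero on the empty set. The algorithm knows these functions only on the items that have arrived. It must assign or discard each item on arrival.

We view an allocation as a set $S$ of (item, agent) pairs, and write $f(S)=\sum_af_a(S_a)$ and $g(S)=\sum_ag_a(S_a)$. These are monotone submodular functions on *all* sets of pairs, so $f(S\cup O)$ is defined for any two allocations $S$ and $O$. An algorithm is $(\alpha,\beta)$*-competitive* if, on every fixed input, its allocation satisfies $\mathbb Ef(S)\ge\alpha\max_Of(O)$ and $\mathbb Eg(S)\ge\beta\max_Og(O)$. Throughout,
$$q=1-p,\qquad \alpha_p=\frac p{1+p},$$
so the curve consists of the pairs $(\alpha_p,\alpha_q)$.

An *$m$-seed algorithm* draws $r$ uniformly from $[m]$ and is deterministic afterwards. An algorithm that uses at most $b$ fair bits is a $2^b$-seed algorithm. *Run $r$* is the execution with seed $r$, and $S^r$ is its allocation. We write $\Delta^f_r(i,a)$ for the marginal $f$-value, in run $r$, of giving item $i$ to agent $a$ when it arrives.

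Our hard inputs are *coverage instances*. Each valuation has its own copy of the real line, each item covers a finite union of bounded intervals there, and the value of a bundle is the length it covers. These are weighted coverage functions on a finite, possibly exponentially large, ground set. The algorithm may see the intervals. A coverage instance is *$D$-bounded* if only the first $D$ agents have nonzero valuations, and $\sum_af_a(I)$ and $\sum_ag_a(I)$ are both at most $D$.

Our algorithms simulate all $m$ runs and follow the one named by the seed. For each item they divide the *runs* among the objectives, according to the current marginal values. This division is fair except for a few runs, and Lemma 2.2 shows that these exceptions cost little. Sections 3 and 4 show that the cost cannot be removed.

### 2.2 Algorithms with Few Seeds

We first observe that the division has to depend on the input.

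**Proposition 2.1.** *(Warmup) Let $n\ge5$. Consider an $m$-seed algorithm in which the seed and the position of an item determine the objective for which the item is placed greedily, with ties going to the lowest-numbered agent. If it is $(\alpha,\beta)$-competitive, then $\alpha+\beta\le1/2$.*

*Proof.* Among the first $2^m+1$ positions, two are sent to $f$ by the same set $R$ of seeds. Make all other items worthless. Agent 1 values nothing, agents 2 and 3 count only for $f$, and agents 4 and 5 count only for $g$. Each of these four has value 1 if it receives an item it likes. All four like the first item, and only agents 2 and 4 like the second. Both optima equal 2, while $\mathbb Ef(S)=|R|/m$ and $\mathbb Eg(S)=1-|R|/m$. $\square$

The next lemma extends the charging argument of [9] to allow exceptional runs. Let $a_r(i)$ be the agent that receives item $i$ in run $r$.

**Lemma 2.2.** *Let $O$ be an allocation, $\lambda>0$ and $d\le m$. Suppose that for each $(i,o)\in O$ there is a set $B_i$ of $d$ runs with*
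$$\sum_{r}\Delta_r^f(i,a_r(i))\ \ge\ \lambda\sum_{r\notin B_i:\ a_r(i)\ne o}\Delta^f_r(i,o).$$
*Then $\mathbb Ef(S)\ge\frac\lambda{1+\lambda}\left(1-\frac dm\right)f(O)$.*

*Proof.* Let $O^r=\{(i,o)\in O:r\notin B_i\}$. Monotonicity and submodularity give
$$f(O^r)\le f(S^r)+\sum_{(i,o)\in O^r\setminus S^r}\Delta^f_r(i,o).$$
Summing over $r$ and using the hypothesis, we get $\sum_rf(O^r)\le(1+1/\lambda)\sum_rf(S^r)$.

Let $\mu_i$ be the marginal value of $(i,o)\in O$ with respect to the earlier pairs of $O$. Then $\sum_i\mu_i=f(O)$, and by submodularity $f(O^r)\ge\sum_{(i,o)\in O^r}\mu_i$. Each pair lies in $m-d$ of the sets $O^r$, so $\sum_rf(O^r)\ge(m-d)f(O)$. $\square$

In the rest of this section we allow $k\ge2$ objectives, with positive shares $p_1,\dots,p_k$ that sum to 1.

> **Draft Algorithm.**
> Sort the numbers $c/p_\ell$, for $c=1,2,\dots$ and $\ell\in[k]$. Turn $s$ belongs to the objective that owns the $s$-th smallest number.
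> When item $i$ arrives, for $s=1,\dots,m$:
> 1. The objective $f$ that owns turn $s$ picks an unclaimed run $r$ and an agent $a$ maximizing $\Delta^f_r(i,a)$.
> 2. Run $r$ gives $i$ to $a$, and is claimed until the next item arrives.

Figure 1: The objectives take turns choosing runs.

**Theorem 2.3.** *The Draft Algorithm with $m$ seeds has ratio at least $\frac{p_\ell}{1+p_\ell}-\frac1m$ for every objective $\ell$.*

*Proof.* Fix an objective $f$ with share $p$, and put $d=\lceil1/p\rceil\le1/\alpha_p$. If $d>m$, the claimed ratio is negative, so assume $d\le m$. At most $\sum_\ell\lfloor p_\ell s\rfloor\le s$ of the sorted numbers are at most $s$. Hence $f$ owns at least $\lfloor ps\rfloor\ge p(s-d)^+$ of the first $s$ turns.

Fix an item $i$. Let $b_1\ge\dots\ge b_m$ be the sorted values of $\max_a\Delta^f_r(i,a)$, and let $b_{m+1}=0$. If $f$ owns turn $s$, it gains at least $b_s$ in that turn. Summation by parts bounds its total gain from below by
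$$\sum_s p(s-d)^+(b_s-b_{s+1})=p\sum_{s>d}b_s .$$
Apply Lemma 2.2 with $\lambda=p$, taking $B_i$ to be the top $d$ runs. The ratio is at least $\alpha_p(1-d/m)\ge\alpha_p-1/m$. $\square$

To reach the curve exactly, we use the fact that Lemma 2.2 charges nothing for runs that agree with $O$.

**Theorem 2.4.** *If $m\ge8kn^2/\min_\ell p_\ell^2$, there is an $m$-seed algorithm with ratio at least $\frac{p_\ell}{1+p_\ell}$ for every objective $\ell$. It solves one linear program with $mn$ variables per item.*

*Proof.* For an objective $f$ with share $p$, put $\lambda=\frac p{1-p/n}\le2$ and $d=\lceil3kn/p\rceil\le4kn/p$. When item $i$ arrives, let $B$ consist of the $d$ runs with the largest values of $\max_a\Delta^f_r(i,a)$, and let $\tau$ be the smallest of these $d$ values. For each agent $o$, define the *$(f,o)$-score* of choosing agent $a$ in run $r$ as
$$\begin{cases}\min\{\Delta^f_r(i,a),\tau\}&\text{if }r\in B,\\ \Delta^f_r(i,a)-\lambda\,\Delta^f_r(i,o)\,\mathbf 1[a\ne o]&\text{if }r\notin B.\end{cases}$$
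All these scores lie in $[-2\tau,\tau]$. The linear program asks for a distribution over agents in each run such that, for each of the $kn$ pairs $(f,o)$, the expected scores sum to at least $pd\tau$.

To see that it is feasible, let each objective place probability mass equal to its share in every run. In a run of $B$, objective $f$ places its mass on its best agent, so the expected score is at least $p\tau$.

In any other run, write $\Delta_a=\Delta^f_r(i,a)$. If all $\Delta_a$ vanish, so do the scores, and the mass can go anywhere. Otherwise choose $G>0$ so that the masses $\xi_a=(1-G/\Delta_a)^+$ sum to $p$, with $\xi_a=0$ when $\Delta_a=0$. By convexity, for every $o$,
$$\sum_a\xi_a\Delta_a=G\sum_a\frac{\xi_a}{1-\xi_a}\ge\lambda G\ge\lambda(1-\xi_o)\Delta_o .$$
Adding the mass of the other objectives can only raise the left side and lower the right side. So the expected score of this run is nonnegative, and the program is feasible.

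A vertex of the program has at most $m+kn$ positive variables, so at most $kn$ runs are fractional. Round these arbitrarily. Each total score falls by at most $3kn\tau\le pd\tau$ and so remains nonnegative. Lemma 2.2 now gives the ratio
$$\frac p{1+p-p/n}\Big(1-\frac dm\Big).$$
This is at least $\alpha_p$, because $\frac dm\le\frac p{2n}\le\frac p{n(1+p)}$. $\square$

## 3 A Stronger Guarantee for Algorithms Near the Curve

We return to two objectives. The analysis in [9] in fact proves $\mathbb Ef(S)\ge\alpha_p\,\mathbb Ef(S\cup O)$ for every allocation $O$. We show that every algorithm near the curve must nearly satisfy this inequality on small instances, however much randomness it uses. If the inequality fails, we extend the input and turn the failure into a loss against the optimum.

The extension is built from *urns*. An urn concerns one objective and a set $A'$ of agents. Agent $a\in A'$ starts with $w_a\ge1$ tokens and a *live region* of length $w_a+1$ in its line. Let $\Lambda=\sum_aw_a\ge4$, and write $\hat w_a$ for the current number of tokens of $a$. A *cell* of a region is a part of the partition induced by the sets of all earlier items. Steps are indexed by the number of tokens left, $j=\Lambda,\dots,1$:

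1. Item $j$ arrives. For each agent with $\hat w_a\ge1$, it covers a $1/(\hat w_a+1)$ fraction of every cell of the live region. This is a set of length 1.
2. After the algorithm has acted, a uniformly random token is removed. Let $o_j$ be its owner. The set just offered to $o_j$ is removed from the live region of $o_j$.

The input does not depend on the algorithm's choices. Giving each item $j$ to $o_j$ covers length $\Lambda$. Other items may be interleaved with the urn, provided that they avoid its initial live regions and that each token is drawn with fresh randomness.

For $p\in(0,1)$ define
$$\zeta_j=\exp\Big(-p\sum_{i=j+1}^\Lambda\frac1{i-1}\Big),\qquad \pi_j(p)=\frac1{j-1}\sum_{i<j}\zeta_i,\qquad \Pi(p)=\sum_{j=1}^\Lambda\pi_j(p),$$
with $\pi_1(p)=0$. Comparing the harmonic sum with an integral gives $1\ge\zeta_j\ge\big(\frac{j-1}{\Lambda-1}\big)^p\ge\frac{j-1}{\Lambda-1}$. It follows that
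$$\sum_j\zeta_j\ge\frac{\Lambda-1}{1+p},\qquad \frac\Lambda8\le\frac{\Lambda-2}4\le\Pi(p)\le\Lambda. \tag{1}$$

**Lemma 3.1.** *Suppose that when the urn starts, the algorithm has covered a possibly random length $c_a\le w_a/2$ of the live region of $a$. Let $x_j$ be the probability that it gives item $j$ to an agent of $A'$. Then the expected length that it finally covers within the initial live regions is at most*
$$\alpha_p\Lambda+(1-\alpha_p)\,\mathbb E\sum_ac_a+\sum_j\pi_j(p)(x_j-p)+\eta,$$
*where $\eta=|A'|+1+\mathbb E\sum_ac_a^2/w_a+4\Lambda^{-1/2}\sum_aw_a^{3/2}$.*

*Proof.* Let $z_a$ be the uncovered fraction of the current live region of $a$. In expressions for step $j$, both $z_a$ and $\hat w_a$ are taken at the start of that step. Unless item $j$ goes to $o_j$, the set removed in step $j$ contains length $z_{o_j}$ that is never covered. The final covered length is therefore at most
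$$\Lambda+|A'|-\sum_jz_{o_j}+\sum_jz_{o_j}\mathbf 1[\text{item }j\text{ goes to }o_j]. \tag{2}$$

*The first sum.* Let $H_j=\sum_a\hat w_a\ln z_a$ at the start of step $j$. Giving the item to an agent $a\ne o_j$ with $\hat w_a\ge1$ multiplies $z_a$ by $\hat w_a/(\hat w_a+1)$. This lowers $H$ by $\hat w_a\ln(1+1/\hat w_a)\le1$. The fraction $z_{o_j}$ does not change, whether or not $o_j$ receives the item. Removing the token subtracts $\ln z_{o_j}$, whose conditional expectation is $H_j/j$. Thus
$$\mathbb EH_{j-1}\ge\frac{j-1}j\,\mathbb EH_j-x_j.$$
Dividing by $j-1$ and iterating, and then using Jensen's inequality and $e^u\ge1+u$, we obtain
$$\mathbb Ez_{o_j}\ge\exp\Big(\frac{\mathbb EH_\Lambda}\Lambda-\sum_{i>j}\frac{x_i}{i-1}\Big)\ge\zeta_j\Big(1+\frac{\mathbb EH_\Lambda}\Lambda-\sum_{i>j}\frac{x_i-p}{i-1}\Big).$$
Initially $z_a\ge1/2$, so $1+\mathbb EH_\Lambda/\Lambda\in[0,1]$. Summing over $j$ and using (1),
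$$\mathbb E\sum_jz_{o_j}\ge\frac{\Lambda+\mathbb EH_\Lambda}{1+p}-1-\sum_j\pi_j(p)(x_j-p).$$
Moreover, $H_\Lambda\ge-\sum_a(c_a+c_a^2/w_a)$, since $\ln(1-u)\ge-u-u^2$ on $[0,1/2]$.

*The second sum.* Its expectation is $\sum_a\mathbb E\sum_j\mathbf 1[\text{item }j\text{ goes to }a]\,z_a\hat w_a/j$. Whenever $a$ receives an item while $\hat w_a\ge1$, the uncovered length of its live region falls by $z_a$. These values of $z_a$ therefore sum to at most $w_a+1\le2w_a$.

As $j$ decreases, $\hat w_a/j$ is a martingale in $[0,1]$ with mean $\mu=w_a/\Lambda$. By Doob's maximal inequality, it reaches $\sqrt\mu$ with probability at most $\sqrt\mu$, so its maximum has expectation at most $2\sqrt\mu$. Hence agent $a$ contributes at most $4w_a^{3/2}\Lambda^{-1/2}$.

Substituting both bounds in (2), with $\frac1{1+p}=1-\alpha_p$, proves the lemma. $\square$

The numbers $\pi_j(p)$ act as prices for the items. They differ between the two objectives when $p\ne q$. We make them proportional by arranging scaled urns along the rows and columns of a grid.

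**Theorem 3.2.** *Let $0<p<1$, let $D\ge2$ be an integer, and let $n\ge4D^{34}$ and $\varepsilon=D^{-17}$. Suppose a randomized algorithm is $(\alpha_p-\varepsilon,\alpha_q-\varepsilon)$-competitive on coverage instances with $n$ agents. Then on every $D$-bounded instance, and for every allocation $O$,*
$$\mathbb Ef(S)\ge\alpha_p\,\mathbb Ef(S\cup O)-\frac{126}D,\qquad \mathbb Eg(S)\ge\alpha_q\,\mathbb Eg(S\cup O)-\frac{126}D .$$

*Proof.* By symmetry it suffices to prove the first inequality. Put $V=\mathbb Ef(S)$ and $K=\mathbb Ef(S\cup O)-f(O)$. Thus $K$ is the expected length covered by $S$ but not by $O$. Let $\omega=D^{-35}$.

*Regions for $f$.* Give $D^{39}$ tokens to each of the first $D$ agents, and $D^{17}$ tokens to each of $D^{34}$ further agents. Then $\Lambda=D^{40}+D^{51}$ and $\omega\Lambda\le2D^{16}$. The live region of $a$ consists of the points of its $f$-line that some item covers but $O_a$ does not, padded with new points to length $\omega(w_a+1)$. In units of $\omega$ we have $\sum_ac_a\le D^{36}$, and $c_a=0$ for the further agents. So $c_a\le w_a/2$, and
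$$\eta\le2D^{34}+D^{33}+8D^{34}\le11D^{34},\qquad\text{that is,}\qquad\omega\eta\le11/D.$$

*Regions for $g$.* Take another $D+D^{34}$ agents, disjoint from those above, with the same token counts. Give them entirely new live regions in their $g$-lines, using $D^2\omega$ as the unit of length. Here all $c_a$ vanish, and the same bound on $\eta$ holds.

*The grid.* Put $\lambda_j=\pi_j(p)/\Pi(p)$ and $\lambda'_l=\pi_l(q)/\Pi(q)$. Divide the $f$-regions among $\Lambda$ independent urns, each with the token counts above. Urn $l$ takes a $\lambda'_l$ fraction of every cell, and its unit of length is scaled by $\lambda'_l$. An urn of scale zero covers nothing. Divide the $g$-regions in the same way, with urn $j$ taking the fraction $\lambda_j$.

Append items $(j,l)\in[\Lambda]^2$ in decreasing lexicographic order. Item $(j,l)$ serves as item $j$ of $f$-urn $l$ and as item $l$ of $g$-urn $j$. Let $x_{jl}$ and $y_{jl}$ be the probabilities that it goes to an agent of the $f$-urns and of the $g$-urns, respectively. Put
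$$x=\sum_{j,l}\lambda_j\lambda'_lx_{jl},\qquad y=\sum_{j,l}\lambda_j\lambda'_ly_{jl}.$$
The two sets of agents are disjoint, so $x+y\le1$.

*Comparison with the optima.* The algorithm's expected $f$-value outside the initial live regions stays equal to $V-K$. Summing Lemma 3.1 over the $f$-urns, its final expected $f$-value is at most
$$V-\alpha_pK+\alpha_p\omega\Lambda+\omega\Pi(p)(x-p)+11/D.$$
For every outcome of the token draws, the $f$-optimum is at least $f(O)+\omega\Lambda$. Since $\varepsilon(f(O)+\omega\Lambda)\le3/D$, competitiveness gives
$$V-\alpha_p\big(f(O)+K\big)\ge-14/D-\omega\Pi(p)(x-p). \tag{3}$$

The $g$-optimum is at least $D^2\omega\Lambda$. The algorithm's final expected $g$-value is at most
$$D+D^2\big(\alpha_q\omega\Lambda+\omega\Pi(q)(y-q)+11/D\big).$$
Competitiveness therefore gives $\omega\Pi(q)(q-y)\le14/D$. Now $x-p\le q-y$, and $\Pi(p)\le8\Pi(q)$ by (1). Hence $\omega\Pi(p)(x-p)\le112/D$, and (3) completes the proof. $\square$

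For example, take $D$ even and a single item that is worth 1 in $f$ to $D/2$ agents and worth 1 in $g$ to $D/2$ others. Let $O$ choose the least likely recipient in a group. The theorem then forces the two groups to receive the item with probabilities at least $p-O(1/D)$ and $q-O(1/D)$. This cannot hold for two different values of $p$ as $D\to\infty$. So even unlimited randomness cannot improve both coordinates of a point on the curve by a constant for all $n$, and the curve is the right target for algorithms with few seeds.

## 4 Hardness of Bi-Objective Online SWM with Few Random Bits

We now make every $m$-seed algorithm violate Theorem 3.2. Suppose that we could offer items with marginal value about 1 in every run, but slightly less in run 1. The objectives would need exactly $pm$ and $qm$ runs, and one of them would have to accept run 1. Repeating this indivisible choice with suitable stakes would drive one objective into deficit.

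Such items may not exist. An agent that holds the same bundle in runs 1 and 2 has the same marginal values in both. We can only imitate a drop in run 1 by nonnegative combinations of the patterns that the algorithm has already created. The next lemma does this with a total error that does not grow with the number of steps.

**Lemma 4.1.** *Let vectors $v_1,\dots,v_T\in[-1,1]^m$ arrive online. There is a deterministic rule that, before seeing $v_t$, chooses $h_t=\sum_{s<t}c_{t,s}v_s$ with $c_{t,s}\ge0$ and $\sum_sc_{t,s}\le2mT$, such that for every sequence*
$$\sum_{t\le T}\big(v_t(1)-\langle v_t,h_t\rangle\big)^+\le3m^2 .$$

*Proof.* For $y\in\mathbb R^m$ define
$$F_t(y)=\min_{c\ge0}\Big\{\tfrac12\Big\|y-\sum_{s<t}c_sv_s\Big\|_2^2+\frac1T\sum_{s<t}c_s\Big\}.$$
The minimum is attained, and $F_t$ is convex. If $c$ is a minimizer with residual $\rho=y-\sum_sc_sv_s$, then $F_t(y+z)\le F_t(y)+\langle\rho,z\rangle+\frac12\|z\|_2^2$ for all $z$. Together with convexity, this shows that $F_t$ is continuously differentiable with $\nabla F_t(y)=\rho$. Optimality in $c_s$ gives
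$$\langle v_s,\nabla F_t(y)\rangle\le1/T\qquad(s<t). \tag{4}$$

On the cube $Q=e_1+[-1,1]^m$ we have $0\le F_{t+1}(y)\le F_t(y)\le\frac12\|y\|_2^2\le2m$. Hence, for $y\in Q$, the vector $y-\nabla F_t(y)$ lies in the compact convex set $\{\sum_{s<t}c_sv_s:c\ge0,\ \sum_sc_s\le2mT\}$. Let $\rho_t$ be the average of $\nabla F_t$ over $Q$, and choose $h_t=e_1-\rho_t$. This is the average of $y-\nabla F_t(y)$, so it has the required form. By (4) applied to $F_{t+1}$,
$$v_t(1)-\langle v_t,h_t\rangle=\langle v_t,\rho_t\rangle\le1/T+\|\rho_t-\rho_{t+1}\|_1 .$$

Each coordinate of $\rho_t$ is half the difference between the averages of $F_t$ over two opposite facets of $Q$. Both averages are nonincreasing in $t$ and lie in $[0,2m]$. So each coordinate has total variation at most $2m$ over time, and the total error is at most $1+2m^2\le3m^2$. $\square$

**Lemma 4.2.** *Let $m\ge2$, $1/m\le p\le1-1/m$, $n\ge2m+2$ and $T=972m^8$. For every $m$-seed algorithm there are an $(m+1)T$-bounded instance with $t\le T$ items and an allocation $O$ such that either*
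$$\mathbb Ef(S\cup O)=\mathbb Ef(S)+t\qquad\text{and}\qquad\mathbb Ef(S)\le pt-\frac1{8T^3},$$
*or the same holds with $(g,q)$ in place of $(f,p)$.*

*Proof.* Assume first that $pm$ is an integer. Put $\theta=1/(18m^3)$ and $\kappa=1/(2T^2)$, so that $T\theta^2/m^2=3$. There are $m+1$ *$f$-agents*, who count only for $f$, and $m+1$ *$g$-agents*, who count only for $g$. We build a fixed input by simulating all $m$ runs.

Let $P_{a,t}\subseteq[m]$ be the set of runs that give item $t$ to agent $a$, and put
$$v_{a,t}=\mathbf 1_{P_{a,t}}-\frac{|P_{a,t}|}m\mathbf 1.$$
Apply Lemma 4.1 separately to the sequence of each agent. This yields vectors $h_{a,t}$ and coefficients $c_{a,t,s}$, where we take $c_{a,t,s}=0$ whenever $v_{a,s}=0$. The coordinates of each $h_{a,t}$ sum to zero.

With $S_t$ denoting the allocation after $t$ items, let
$$X_t=\kappa+\mathbb Ef(S_t)-pt,\qquad Y_t=\kappa+\mathbb Eg(S_t)-qt.$$

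> **Adversary.**
> For $t=1,\dots,T$:
> 1. Set $u_a=m\theta X_{t-1}$ for each $f$-agent and $u_a=m\theta Y_{t-1}$ for each $g$-agent.
> 2. For each such agent $a$, item $t$ covers:
>    - a new interval, called block $(a,t)$, of length $1-u_a\sum_{s<t}c_{a,t,s}(1-|P_{a,s}|/m)$;
>    - for each $s<t$, a piece of block $(a,s)$ of length $u_ac_{a,t,s}$, disjoint from all pieces cut earlier.
> 3. Simulate all runs on item $t$. Stop if $\min\{X_t,Y_t\}\le\kappa/2$.

Figure 2: Constructing the input against an $m$-seed algorithm.

*The items are well defined.* We show below, by induction, that $X_t,Y_t\le6\kappa$ as long as the adversary has not stopped. Given this, the pieces in one item have total length at most $6m\theta\kappa\cdot2mT\le\kappa T=1/(2T)$ per agent. So each block has length in $[1/2,1]$, and at most $1/2$ is ever cut from it. The instance is $(m+1)T$-bounded.

*Marginal values.* When a piece of block $(a,s)$ is offered, it is covered in exactly the runs of $P_{a,s}$. The marginal value of item $t$ to agent $a$ in run $r$ is therefore
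$$1-u_ah_{a,t}(r), \tag{5}$$
and its average over the runs is 1.

*The comparison allocation.* For each item $s$, one of the $m+1$ $f$-agents receives it in no run. Let $O$ give the item to such an agent $o$. Since $v_{o,s}=0$, no later item meets the set that item $s$ covers for $o$. Thus the sets used by $O$ are disjoint, and in every run their uncovered parts stay as they were on arrival. By (5), after $t$ items we have $\mathbb Ef(S\cup O)=\mathbb Ef(S)+t$. The same construction works for $g$.

*One step.* Let $\delta^f_t$ be the sum of $(v_{a,t}(1)-\langle v_{a,t},h_{a,t}\rangle)^+$ over the $f$-agents, and define $\delta^g_t$ likewise. By Lemma 4.1,
$$\sum_t(\delta^f_t+\delta^g_t)\le2(m+1)\cdot3m^2\le9m^3=\frac1{2\theta}. \tag{6}$$
Let $R$ and $R'$ be the sets of runs that give item $t$ to an $f$-agent and to a $g$-agent, respectively. Since $\sum_{r\in P_{a,t}}h_{a,t}(r)=\langle v_{a,t},h_{a,t}\rangle$, equation (5) gives
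$$X_t\le\frac{|R|}m-p+X_{t-1}\Big(1-\theta\Big(\mathbf 1[1\in R]-\frac{|R|}m\Big)+\theta\delta^f_t\Big).$$
The analogous bound holds for $Y_t$.

If $|R|<pm$, then $X_t\le-1/m+12\kappa<0$ and the adversary stops. It also stops if $|R'|<qm$. Otherwise $R$ and $R'$ partition $[m]$, with sizes $pm$ and $qm$. Put $\sigma=\mathbf 1[1\in R]-p$. Then $1/m\le|\sigma|\le1$ and $\mathbf 1[1\in R']-q=-\sigma$. As $\theta\le1/2$,
$$X_t\le X_{t-1}(1-\theta\sigma)\,e^{2\theta\delta^f_t},\qquad Y_t\le Y_{t-1}(1+\theta\sigma)\,e^{2\theta\delta^g_t}.$$

*The product decreases.* Suppose the adversary has not stopped after item $t$. Multiplying these inequalities over all steps and using (6),
$$X_tY_t\le\kappa^2\exp\big(1-t\theta^2/m^2\big).$$
Both factors exceed $\kappa/2$, so both are at most $2e\kappa<6\kappa$. This completes the induction. At $t=T$ the bound would give $X_TY_T\le e^{-2}\kappa^2<\kappa^2/4$, which is impossible. So the adversary stops at some $t\le T$, with
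$$\mathbb Ef(S)\le pt-\kappa/2\qquad\text{or}\qquad\mathbb Eg(S)\le qt-\kappa/2.$$

*General $p$.* Put $\tau=\kappa/(4T)=1/(8T^3)$. If $p$ is within $\tau$ of a multiple $p'$ of $1/m$, then $0<p'<1$, and we run the adversary for $p'$. The deficit with respect to $p$ or $q$ is at least $\kappa/2-T\tau\ge\tau$.

Otherwise, present only the first item, which is a new block of length 1 for each agent. Either $|R|/m\le p$ or $|R'|/m\le q$. Both $p$ and $q$ are more than $\tau$ away from every multiple of $1/m$, so the corresponding deficit exceeds $\tau$. $\square$

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $m\ge2$, $1/m\le p\le1-1/m$ and $n\ge m^C$, no $m$-seed algorithm is $(\alpha_p-m^{-C},\alpha_q-m^{-C})$-competitive on coverage instances with $n$ agents, regardless of its running time.*

*Proof.* Let $T=972m^8$ and $D=2100T^3$. Choose $C$ so that $m^C\ge4D^{34}$ for all $m\ge2$. Such an algorithm would then satisfy the hypothesis of Theorem 3.2. The instance from Lemma 4.2 is $D$-bounded, and by symmetry we may assume that its deficit is in $f$. Then
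$$\mathbb Ef(S)-\alpha_p\,\mathbb Ef(S\cup O)=\frac{\mathbb Ef(S)-pt}{1+p}\le-\frac1{16T^3}<-\frac{126}D,$$
which contradicts Theorem 3.2. $\square$

Combining the algorithms with this lower bound determines the number of bits.

**Theorem 4.4.** *Fix $0<p<1$. For $n\ge2$ and $0\le\varepsilon\le1/2$, let $b$ be the least worst-case number of fair random bits with which an algorithm for $n$ agents can be $\big(\frac p{1+p}-\varepsilon,\frac{1-p}{2-p}-\varepsilon\big)$-competitive for bi-objective online SWM. Let $\nu=\min\{n,1/\varepsilon\}$, with $\nu=n$ when $\varepsilon=0$. Then*
$$\tfrac1C\log_2\nu-O_p(1)\ \le\ b\ \le\ 2\log_2\nu+O_p(1).$$

*Proof.* If $\varepsilon>0$, Theorem 2.3 needs $\lceil\log_2(1/\varepsilon)\rceil$ bits. For any $\varepsilon\ge0$, Theorem 2.4 needs $\lceil2\log_2(4n/\min\{p,q\})\rceil$ bits. This proves the upper bound.

For the lower bound, let $b_0=\lceil\log_2(1/\min\{p,q\})\rceil$. An algorithm with $b$ bits is also an $m$-seed algorithm for $m=2^{b+b_0}$, and $1/m\le p\le1-1/m$. By Theorem 4.3, either $n<m^C$ or $\varepsilon>m^{-C}$. In both cases $\nu<m^C$. $\square$

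## 5 Conclusions

The coin per item used in [9] can be replaced by $2\log_2n+O_p(1)$ random bits in total, with no loss in either ratio. At every interior point of the curve, this number is optimal up to a constant factor. Our constant $C$ is large, so the number of seeds is determined only up to a polynomial, and the true exponent remains open. The lower bound uses the assumption that all seeds are equally likely, and it would be useful to know whether unequal probabilities allow a much smaller support. We also do not know the best ratios achievable with exactly one random bit.
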